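\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Is}{I_{\mathrm{s}}}

\begin{document}

\title{A short proof of the characterization\\
of the interaction index for multichoice games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multicriteria model whose attributes take finitely many values is a
multichoice game. Ridaoui, Grabisch and Labreuche showed that six axioms force
an explicit interaction index for these games. We give a short self-contained
proof of their theorem and of its converse. As in their proof, the axioms apply
also to games with fewer criteria, invariance is used one criterion at a time,
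and recursivity is used for groups of at least two criteria. Uniqueness follows
from an induction on unanimity games, and existence from the comparison of one
coefficient. We also observe that invariance is redundant when the index is
defined on all finite subsets of an infinite set of criteria.
\end{abstract}

\section{Introduction}

To interpret a model in MultiCriteria Decision Analysis (MCDA), one asks how
much each criterion matters, and whether the criteria of a group reinforce or
replace one another. An importance index answers the first question, and an
interaction index the second. When every attribute has the levels
$0,1,\ldots,k$, the model is a multichoice game \citep{hsra93}. For such games,
\citet[Theorem~3]{rgl18} proved that an interaction index satisfying the
linearity, null, invariance, symmetry, efficiency and recursivity axioms is
given by an explicit formula of Shapley type.

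Their proof determines the general form of the index after each new axiom. This
takes five propositions and three lemmas, among them two identities for
multiple alternating sums and an expansion over games in which criteria are
merged. The values of the coefficients are then imported from an earlier
characterization of the importance index \citep{rgl17a}.

Our aim is to prove the same theorem, including the imported characterization,
without solving for any coefficient. The idea is the following. In a unanimity
game, a criterion with threshold $0$ is null. A criterion with threshold at
least $2$ keeps its importance, by invariance, when its threshold is lowered,
and so is handled by induction. The criteria with threshold $1$ are symmetric,
and share what efficiency leaves. Thus the index is determined on single
criteria, and recursivity determines it on all groups. It only remains to check
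that the announced formula satisfies the axioms.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:prev} describes
earlier work and what we borrow from it. Section~\ref{sec:imp} treats single
criteria, and Section~\ref{sec:int} proves the theorem. Section~\ref{sec:read},
on which the proof does not depend, settles two points in the wording of the
original axioms.

\section{Preliminaries}\label{sec:pre}

We fix an integer $k\ge1$ and a set $U$ of criteria, finite or not. The letter
$N$ stands for a nonempty finite subset of $U$. We write $n,t,a$ for the sizes
of sets $N,T,A$, and $i$ for $\{i\}$. Put $L=\{0,\ldots,k\}^N$, ordered
coordinatewise, and $L_{-T}=\{0,\ldots,k\}^{N\setminus T}$, which consists of
the empty vector if $T=N$. The vector on $T$ with all coordinates equal to
$\ell$ is $\ell_T$, and $x\pm1_T$ is obtained from $x$ by raising or lowering
the coordinates in $T$ by one.

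\medskip

A \emph{multichoice game} on $N$ is a function $v:L\to\R$ with $v(0_N)=0$. These
games form a vector space $\cG(N)$. For $y\in L\setminus\{0_N\}$, the
\emph{unanimity game} $u_y$ equals $1$ at every $x\ge y$, and $0$ elsewhere. The
unanimity games are a basis of $\cG(N)$, because the matrix
$(u_y(x))_{x,y\ne0_N}$ is triangular with unit diagonal when the vectors are
listed by increasing coordinate sum. A permutation $\sigma$ of $N$ acts on
vectors by $(\sigma x)_{\sigma(i)}=x_i$, and on games by
$(\sigma v)(\sigma x)=v(x)$.

\medskip

The \emph{derivative} of $v$ with respect to $i\in N$ is
\[
\Delta_iv(z,\ell)=v(z,\ell+1)-v(z,\ell),\qquad z\in L_{-i},\ 0\le\ell<k.
\]
Criterion $i$ is \emph{null} for $v$ if $\Delta_iv=0$. We call $v$ an
\emph{$i$-shift} of $w$ if their derivatives differ by a cyclic shift of the
levels of $i$, that is, if for all $z\in L_{-i}$,
\[
\Delta_iv(z,\ell)=\Delta_iw(z,\ell-1)\quad(0<\ell<k),\qquad
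\Delta_iv(z,0)=\Delta_iw(z,k-1).
\]

Finally, a vector $z$ of any length, with $p$ coordinates equal to $0$ and $q$
coordinates equal to $k$, is given the weight
\[
\beta(z)=\frac{p!\,q!}{(p+q+1)!}.
\]

\section{Earlier work on values and interaction indices}\label{sec:prev}

\subsection{The case of classical games}

For $k=1$, \citet{sha53} characterized his value by determining it on unanimity
games. \citet{web88} instead added the axioms one at a time, describing at each
stage all the values that remain. We return to Shapley's method. The pattern of
our induction is that of \citet{you85}: some players are dealt with by passing
to a simpler game, and the others by symmetry and efficiency.

Interaction was defined for pairs by \citet{muso93}, and for arbitrary groups by
\citet{gra97}. The recursive axiom, and its use to pass from single players to
groups, are due to \citet{grro99}.

\subsection{The case of multichoice games}

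Unanimity games underlie the multichoice values of \citet{hsra93} and
\citet{peza05}, which obey other axioms. For $k\ge2$ Shapley's argument does not
apply directly, since two criteria are symmetric in $u_y$ only if their
thresholds agree \citep[see][Proposition~2.1]{kmt20}.

The importance index considered here and the invariance axiom come from
\citet{rgl17a,rgl17b}. The second of these papers follows Weber's method and
omits the proofs. It states efficiency on games that are nonzero at a single
point, and Proposition~\ref{prop:eff} checks the axiom in essentially that form.
The interaction index and its axioms come from \citet{rgl18}. The two indices
were developed further in the journal articles of \citet{glr19} and
\citet{rgl20}. Our comparison of proofs is with \citet{rgl18}; we have not been
able to examine the proofs in these two articles or in \citet{rgl17a}. No result
of the works cited in this section is assumed below.

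\section{Characterization of the importance index}\label{sec:imp}

In this section $N$ is fixed. A \emph{value} is a map $\phi:\cG(N)\to\R^N$, and
the axioms are the following.

\begin{quote}
\textbf{Linearity axiom (L):} $\phi$ is linear.

\textbf{Null axiom (N):} $\phi_i(v)=0$ whenever $i$ is null for $v$.

\textbf{Invariance axiom (I):} $\phi_i(v)=\phi_i(w)$ whenever $v$ is an
$i$-shift of $w$.

\textbf{Symmetry axiom (S):} $\phi_{\sigma(i)}(\sigma v)=\phi_i(v)$ for every
permutation $\sigma$ of $N$.

\textbf{Efficiency axiom (E):}
\[
\sum_{i\in N}\phi_i(v)=\sum_{x\in\{0,\ldots,k-1\}^N}\big(v(x+1_N)-v(x)\big).
\]
\end{quote}

\begin{proposition}\label{prop:uniq}
At most one value satisfies \textbf{(L)}, \textbf{(N)}, \textbf{(I)},
\textbf{(S)} and \textbf{(E)}.
\end{proposition}

\begin{proof}[\bf Proof]
Let $\psi$ be the difference of two such values. It satisfies (L), (N), (I) and
(S), and $\sum_i\psi_i=0$. By (L), it suffices to show that $\psi(u_y)=0$ for
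all $y\ne0_N$. We use induction on $\sum_jy_j$.
\begin{itemize}
\item If $y_i=0$, then $i$ is null for $u_y$, so $\psi_i(u_y)=0$.
\item If $y_i\ge2$, then $u_y$ is an $i$-shift of $u_{y-1_i}$. Indeed, their
  derivatives with respect to $i$ are the indicator functions of
  $\{z\ge y_{-i},\ \ell=y_i-1\}$ and $\{z\ge y_{-i},\ \ell=y_i-2\}$
  respectively. By (I) and induction, $\psi_i(u_y)=\psi_i(u_{y-1_i})=0$.
\item Exchanging two criteria with threshold $1$ leaves $u_y$ unchanged. By (S),
  the remaining numbers $\psi_i(u_y)$, those with $y_i=1$, are therefore equal.
  Their sum is zero, so they vanish.
\end{itemize}
The second case does not occur when $\sum_jy_j=1$, so the same argument starts
the induction.
\end{proof}

Of the five axioms, only efficiency requires a calculation on the formula. The
other four are checked in the next section, for all groups at once.

\begin{proposition}\label{prop:eff}
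The value $\phi_i(v)=\sum_{z\in L_{-i}}\beta(z)\big(v(z,k)-v(z,0)\big)$
satisfies \textbf{(E)}.
\end{proposition}

\begin{proof}[\bf Proof]
Let $y\in L$ have $p$ coordinates equal to $0$ and $q$ equal to $k$, and put
$c=p!\,q!/(p+q)!$. The coefficient of $v(y)$ in $\phi_i(v)$ is $c/q$ if $y_i=k$,
is $-c/p$ if $y_i=0$, and is zero otherwise. Writing $[\,\cdot\,]$ for the
indicator of a condition, its coefficient on the left of (E) is thus
\[
c\,\big([q>0]-[p>0]\big)=[p=0]-[q=0],
\]
where the equality holds because $c=1$ if $pq=0$, and both sides vanish if
$pq>0$. This is also its coefficient on the right of (E), since $y$ occurs there
as $x+1_N$ exactly when $p=0$, and as $x$ exactly when $q=0$.
\end{proof}

\section{Axiomatization of the interaction index}\label{sec:int}

Recursivity compares games on different sets of criteria. Accordingly, an
\emph{interaction index} assigns a real number $I^v(T)$ to every $v\in\cG(N)$
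and every nonempty $T\subseteq N$, for every $N$, and the axioms are required
for every $N$. To study one given set of criteria, take it as $U$.

\begin{quote}
\textbf{Linearity axiom (L):} $I^v(T)$ is linear in $v$.

\textbf{Null axiom (N):} $I^v(T)=0$ whenever some $i\in T$ is null for $v$.

\textbf{Invariance axiom (I):} $I^v(T)=I^w(T)$ whenever $i\in T$ and $v$ is an
$i$-shift of $w$.

\textbf{Symmetry axiom (S):} $I^{\sigma v}(\sigma(T))=I^v(T)$ for every
permutation $\sigma$ of $N$.

\textbf{Efficiency axiom (E):} The value $v\mapsto(I^v(i))_{i\in N}$ satisfies
the efficiency axiom of Section~\ref{sec:imp}.
\end{quote}

For the last axiom, fixing criterion $i$ at its lowest or its highest level
gives two games on $N\setminus i$:
\[
v^{-i}(z)=v(z,0),\qquad v_i^{-i}(z)=v(z,k)-v(0_{N\setminus i},k),\qquad
z\in L_{-i}.
\]
\begin{quote}
\textbf{Recursivity axiom (R):} If $t\ge2$ and $i\in T$, then
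\[
I^v(T)=I^{v_i^{-i}}(T\setminus i)-I^{v^{-i}}(T\setminus i).
\]
\end{quote}

\begin{theorem}\label{th:main}
An interaction index satisfies \textbf{(L)}, \textbf{(N)}, \textbf{(I)},
\textbf{(S)}, \textbf{(E)} and \textbf{(R)} if and only if, for all $N$, all
$v\in\cG(N)$ and all nonempty $T\subseteq N$, it is equal to
\[
\Is^v(T):=\sum_{z\in L_{-T}}
\frac{(n-s(z)-t)!\,\kappa(z)!}{(n-s(z)+\kappa(z)-t+1)!}
\sum_{A\subseteq T}(-1)^{t-a}\,v(z,k_A,0_{T\setminus A}),
\]
where $s(z)$ counts the nonzero coordinates of $z$, and $\kappa(z)$ those equal
to $k$.
\end{theorem}

\begin{proof}[\bf Proof]
We first check that $\Is$ satisfies the axioms. Since $z$ has $n-t-s(z)$ zero
coordinates, the fraction is $\beta(z)$. Denote the inner sum by $D_Tv(z)$; this
makes sense for any real function $v$, and $D_\emptyset$ is the identity. Thus
$\Is^v(T)=\sum_{z\in L_{-T}}\beta(z)D_Tv(z)$. For $i\in T$, pairing each
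$A\subseteq T\setminus i$ with $A\cup i$ gives
\begin{equation}\label{eq:D}
D_Tv=D_{T\setminus i}(D_iv),\qquad\text{where}\quad
D_iv=v(\cdot,k)-v(\cdot,0)=\sum_{\ell=0}^{k-1}\Delta_iv(\cdot,\ell).
\end{equation}

Axiom (L) is clear, (S) holds because $\beta$ ignores the order of the
coordinates, and (E) is Proposition~\ref{prop:eff}. The last sum in \eqref{eq:D}
is zero if $i$ is null, and an $i$-shift only permutes its terms. This gives (N)
and (I). For (R), note that $v_i^{-i}-v^{-i}$ differs from $D_iv$ by a constant,
and that $D_{T\setminus i}$ annihilates constants when $t\ge2$. Hence, by
\eqref{eq:D},
\[
D_Tv=D_{T\setminus i}\,v_i^{-i}-D_{T\setminus i}\,v^{-i}.
\]
All three terms are functions of $z\in L_{-T}$. Multiplying by $\beta(z)$ and
summing yields (R).

Conversely, let $I$ satisfy the axioms. For every $N$, the restrictions of $I$
and $\Is$ to singletons are values as in Proposition~\ref{prop:uniq}, so they
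coincide. Both indices satisfy (R), which expresses an index on groups of size
$t\ge2$ through groups of size $t-1$. By induction on $t$, for all $N$ at once,
$I=\Is$.
\end{proof}

\begin{remark}
The uniqueness part uses (L), (N), (I) and (S) only for singletons, and (R) only
for one criterion in each group.
\end{remark}

\section{On the formulation of the axioms}\label{sec:read}

We have stated (R) and (I) as they are used in the proofs of \citet{rgl18}. The
printed wording differs in two places, and we show that nothing is lost.

\medskip

First, (R) is printed for all nonempty $T$. Requiring it only for $t\ge2$, as
\citet{grro99} do, weakens the hypothesis. The restriction is also needed for an
index to exist. For $v(x)=x_i$ we have $v_i^{-i}=v^{-i}$, so (R) for $T=\{i\}$
would give $I^v(i)=0$, however the index is defined on the empty group. But (N)
and (E) give $I^v(i)=k^n$.

\medskip

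Second, the hypothesis of invariance is introduced by ``for some $i$'' in their
Section~4, and by ``for all $i$'' in their Section~5. The latter could be read
as a weaker axiom (I$'$), which applies only when $v$ is an $i$-shift of $w$ for
all $i\in N$ simultaneously. The reading is immaterial as soon as one more
criterion is available.

\begin{proposition}\label{prop:red}
Under axioms \textbf{(L)} and \textbf{(R)}, axiom \textbf{(I)} holds on every
$N\ne U$.
\end{proposition}

\begin{proof}[\bf Proof]
Take $j\in U\setminus N$, $v\in\cG(N)$ and $i\in T\subseteq N$. Define a game on
$N\cup j$ by $h(x,x_j)=[x_j=k]\,v(x)$, so that $h_j^{-j}=v$ and $h^{-j}=0$.
Applying (R) to $T\cup j$, once at $j$ and once at $i$, and using (L), we get
\[
I^v(T)=I^h(T\cup j)=I^g\big((T\cup j)\setminus i\big),\qquad g=h_i^{-i}-h^{-i}.
\]
Now $g(z,x_j)=[x_j=k]\,D_iv(z)$. Hence $I^v(T)$ depends only on $D_iv$, which an
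$i$-shift preserves by \eqref{eq:D}.
\end{proof}

Applying Theorem~\ref{th:main} with $N$ in place of $U$, we see that the five
axioms other than invariance force the formula on every $N\ne U$, and so on
every $N$ if $U$ is infinite. In the remaining case $N=U$, axiom (I) cannot in
general be replaced by (I$'$).

\begin{remark}
Let $U=\{1,2\}$ and $k=2$. For $v\in\cG(U)$ put
\[
\theta(v)=\Delta_1\Delta_2v(1,0)-\Delta_1\Delta_2v(0,1).
\]
Modify $\Is$ by adding $\theta(v)$ to $\Is^v(1)$ and subtracting it from
$\Is^v(2)$. The result differs from $\Is$, since $\theta(u_{(2,1)})=1$. The form
$\theta$ is linear, vanishes if a criterion is null, and changes sign when the
criteria are exchanged. So (L), (N), (S) and (E) still hold. So does (R), in
which the modified numbers do not appear. Finally, if $v$ is both a $1$-shift
and a $2$-shift of $w$, then both terms of $\theta(v)$ equal
$\Delta_1\Delta_2w(0,0)$, and both terms of $\theta(w)$ equal
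$\Delta_1\Delta_2v(0,0)$. Hence $\theta(v)=\theta(w)=0$, and (I$'$) holds.
\end{remark}

\end{document}
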